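# A tight Θ(log k) approximation for learning label powersets of size at most k, with application to multi-label learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We present an algorithm, called IPR, that decomposes the conditional distribution of $n$ binary labels into factors of at most $k$ labels each. It solves a locally consistent linear program over a library of candidate classifiers and rounds the solution in two randomized phases. The data need not be faithful to a graph, nor factorize at all. We prove two matching results. First, for classifiers whose probabilities are bounded away from zero, the expected Kullback–Leibler risk of IPR is at most $O(\log k)$ times that of the best decomposition in the library, plus a sampling term. The running time is polynomial in $2^k$, the library size and the sample size. With binary features, IPR also selects at most $s$ features per factor, from a number of samples nearly linear in $n$ when $k$ and $s$ are fixed. Second, there is a constant $c>0$ such that, for every sufficiently large fixed $k$, no polynomial-time learner achieves the factor $c\log k$ unless $\mathrm{NP}=\mathrm{RP}$. This holds even without features.

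## 1. Introduction

A label powerset is a set of labels that is independent of all other labels given the features. A partition into label powersets factorizes $p(\mathbf Y\mid\mathbf X)$, so the most probable label vector can be found one block at a time. Gasse et al. (2014) showed how to read the minimal label powersets and their Markov boundaries off a Bayesian network to which $p$ is faithful. They proposed to weaken this assumption in future work.

Faithfulness is one of two obstacles. The other is that exact factors may be too large to estimate: on the *corel5k* data, their algorithm returns powersets of up to 263 labels. A learner must then cut true dependencies. One would like the *best* decomposition into small blocks, whatever the distribution.

In this study, we determine up to a constant factor how well this can be done in polynomial time, in Kullback–Leibler (KL) divergence and with blocks of at most $k$ labels. The answer is a factor $\Theta(\log k)$, independent of the number of labels. The upper bound (Theorem 4) allows any base classifier with probabilities bounded away from zero, and includes feature selection (Corollary 5). The lower bound (Theorem 6) assumes $\mathrm{NP}\ne\mathrm{RP}$ and needs no features. The upper bound rests on a rounding theorem valid for every submodular function (Theorem 3).

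Section 2 gives the definitions and reviews earlier work. Section 3 describes the algorithm and Section 4 states its guarantee. Section 5 applies it to multi-label learning and gives the lower bound. Sections 6 and 7 discuss the results and their limits. All proofs are in the Appendix.

## 2. Preliminaries

The labels $\mathbf Y=(Y_i)_{i\in V}$ are binary, with $V=\{1,\dots,n\}$. The features $\mathbf X$ take values in any measurable space. Throughout, $L=1+\ln k$.

### 2.1. Decompositions

**Definition 1.** A *factor* $a$ is a nonempty set $S_a$ of at most $k$ labels, together with a probabilistic classifier $\hat p_a(\mathbf y_{S_a}\mid\mathbf X)$. A *library* $\mathcal A$ is a finite set of factors that covers $V$ and contains the marginals of its members. A *decomposition* is a subfamily $\mathcal D\subseteq\mathcal A$ whose label sets partition $V$.

Adding the marginals enlarges a library by a factor of at most $2^k$. With $\ell_a=\mathbb E[-\ln\hat p_a(\mathbf Y_{S_a}\mid\mathbf X)]$, the risk of a decomposition is
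$$\mathrm{Risk}(\mathcal D)=\mathbb E\,\mathrm{KL}\Big(p(\cdot\mid\mathbf X)\,\Big\|\prod_{a\in\mathcal D}\hat p_a(\cdot\mid \mathbf X)\Big)=\sum_{a\in\mathcal D}\ell_a-H(\mathbf Y\mid\mathbf X).$$

A *fractional partition* of a set gives nonnegative weights to its nonempty subsets, with total weight 1 at each element. A *fractional decomposition* is a vector $x\ge0$ on $\mathcal A$ with $\sum_{a:\,i\in S_a}x_a=1$ for all $i$. Its *trace* on $W\subseteq V$ is the fractional partition $x_W(B)=\sum_{a:\,S_a\cap W=B}x_a$. Traces of fractional partitions are defined likewise.

### 2.2. Submodularity properties

All set functions vanish on $\emptyset$. We write $h(A\mid C)=h(A\cup C)-h(C)$. The function $A\mapsto H(\mathbf Y_A\mid\mathbf X)$ is submodular. A submodular function on $S$ is *symmetric* if $h(A)=h(S\setminus A)$. It is then nonnegative and satisfies $h(A\cap B)\le h(A)+h(B)$.

The Lovász extension is $\hat h(v)=\int_0^\infty h(\{v>\theta\})\,d\theta$ for $v\ge0$. For symmetric $h$ it extends to all real vectors by integrating over $\mathbb R$.

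**Theorem 1** (Edmonds, 1970; Lovász, 1983). *Let $h$ be submodular on $S$. There is an additive $h_0\le h$ with $h_0(S)=h(S)$. The extension $\hat h$ is convex and positively homogeneous. Hence $\sum_Bz_Bh(B)\ge\hat h(\sum_Bz_B\mathbf 1_B)$ for all $z\ge0$.*

Suppose each set $T$ arrives at the times of an independent Poisson process of rate $z(T)$. Let $C_t$ be the union of the sets that have arrived by time $t$. For any set function $h$,
$$\frac{d}{dt}\mathbb Eh(C_t)=\sum_Tz(T)\,\mathbb Eh(T\mid C_t),\qquad \frac{\partial}{\partial z(T)}\mathbb Eh(C_t)=t\,\mathbb Eh(T\mid C_t).\tag{1}$$
If each of at most $k$ labels is covered at rate $c$, the expected time to cover them all is at most $\int_0^\infty\min(1,ke^{-ct})\,dt=L/c$.

### 2.3. Decomposition strategies

Constraint-based methods seek exact factors. Gasse et al. (2015) replaced faithfulness by the composition property. Gasse and Aussem (2016) needed no assumption beyond quadratically many correct independence tests of unbounded order. Ryabko (2017) studied consistency from samples. These results do not compare the output with the best decomposition into small blocks.

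Among score-based methods, Pujol (2022) selects the best partition into blocks of size at most $k$ by an integer program on held-out scores. This is the problem closest to ours, and our linear program is a strengthened relaxation of that integer program. Narasimhan and Bilmes (2004) learn bounded-treewidth models, and Bogdanov and Wang (2020) learn additive partitions of functions. In both cases the error is amplified by a factor that grows with the number of variables.

For graphs cut into pieces of size at most $k$, Lee (2017) gave an $O(\log k)$-approximation for vertex deletion, and Gupta et al. (2019) a 2-approximation for edge deletion. Chekuri and Ene (2011) gave an $O(\log n)$-approximation for allocation costs that are the sum of monotone terms and a symmetric submodular term. Our cost has no such symmetry. We know of no published approximation factor for it that is independent of $n$.

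## 3. The IPR algorithm

IPR stands for *island and Poisson rounding*. We describe the relaxation first and then the two rounding phases.

### 3.1. Consistent fractional decompositions

The plain relaxation is too weak. If $k+1$ labels are copies of one fair bit, weight $1/k$ on each $k$-subset has fractional risk $(\ln2)/k$, while every decomposition has risk at least $\ln2$. We add local constraints in the spirit of Sherali and Adams (1990).

A fractional decomposition $x$ defines a pseudometric
$$\delta(i,j)=\sum_{a:\ i\in S_a,\ j\notin S_a}x_a .$$
Since $\sum_j(1-\delta(i,j))\le k$, the closed ball $\mathrm{Ball}(i,\varrho)$ has at most $k/(1-\varrho)$ labels. The *windows* of $x$ are the sets $S_a\cup\mathrm{Ball}(i,3/4)$ with $i\in S_a$. Each has at most $5k$ labels.

**Definition 2.** The vector $x$ is *consistent* if every window $W$ carries a probability distribution $\nu_W(R)$ on sets $R\subseteq W$, and numbers $\nu_W(R,B)\ge0$ for $\emptyset\ne B\subseteq R$, such that:

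- (C1) $\nu_W(R)=\nu_W(W\setminus R)$;
- (C2) $\sum_{B\ni i}\nu_W(R,B)=\nu_W(R)$ for all $i\in R$;
- (C3) $\nu_W(R,B)=\nu_W(B\cup(W\setminus R),B)$;
- (C4) $\sum_R\nu_W(R,B)=x_W(B)/2$;
- (C5) any two windows $W,W'$ induce the same law on $R\cap W\cap W'$.

We call $R$ the *random cut*. By (C5), its law is well defined on every subset of a window.

A true decomposition satisfies these constraints for any family of windows. Let $R$ contain each block independently with probability $1/2$. Put $\nu_W(R,B)=\nu_W(R)$ if $B\subseteq R$ is the trace of a block, and $0$ otherwise.

### 3.2. Islands

An *island* of $F\subseteq V$ is a nonempty $T\subseteq F$ of diameter at most $1/4$ whose distance to $F\setminus T$ exceeds $1/4$. Whether $i$ lies in an island of $F$, and in which one, depends only on $F\cap\mathrm{Ball}(i,1/2)$.

Work in a window containing $\mathrm{Ball}(i,3/4)$. Draw independent random cuts $R_1,R_2,\dots$, and replace each by $\emptyset$ with probability $1/2$. Let $F_t(i)$ be the set of labels not separated from $i$ by $R_1,\dots,R_t$. Let $\sigma(i)$ be the first time at which $i$ lies in an island of $F_t(i)$, and let $T(i)$ be that island. Put
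$$y(T)=\Pr[T(i)=T]\qquad(i\in T).$$
Lemma 8 shows that $y$ is a well-defined fractional partition of $V$.

### 3.3. Rounding

Both phases use the exponential-clock rounding of Kleinberg and Tardos (2002). The first groups nearby labels into cells. The second lets a factor take a label only if it also contains the centre of that label's cell.

**Algorithm 1: IPR**

*Input:* a library $\mathcal A$ with scores $\hat\ell_a$. *Output:* a decomposition.

1. Find a consistent $x$ such that $\sum_ax_a\hat\ell_a$ is at most the score of every decomposition. Compute $y$.
2. **Phase I.** Let the sets $T$ arrive at rates $y(T)$. Each arrival makes a *cell* of the labels it covers first. Call the resulting partition $Q$.
3. Pick a centre $c_K$ in each cell $K$. For $i\in K$, put $u(i)=1-\delta(i,c_K)\in[3/4,1]$.
4. **Phase II.** Let the factors arrive at rates $x_a$, each arrival with an independent uniform mark $\theta\in[0,1]$. The arrival $(a,\theta)$ covers
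$$Z(a,\theta)=\bigcup_{K:\ c_K\in S_a}\{i\in K\cap S_a:\ \theta u(i)\le3/4\}.$$
5. The labels that an arrival $(a,\theta)$ covers first, if any, form a *block*. Give it the marginal of $\hat p_a$, and return these factors.

In Phase II, each label $i$ is covered at rate $u(i)\cdot 3/(4u(i))=3/4$.

## 4. Approximation guarantee

**Theorem 2.** *For integer scores, IPR runs in expected time polynomial in $2^k$, $|\mathcal A|$ and the bit length of the scores.*

**Theorem 3.** *Let $x$ be consistent, and let $\mathcal P$ be the partition into blocks produced from it. The expected number of blocks created by factor $a$ is at most $\frac43Lx_a$. For every submodular function $f$ on $V$,*
$$\mathbb E\sum_{B\in\mathcal P}f(B)-f(V)\ \le\ 750\,L\,\Big(\sum_ax_af(S_a)-f(V)\Big).$$

Two features of Theorem 3 matter for learning. It bounds the *excess* over $f(V)$, which may be far smaller than $f(V)$. And the rounding never evaluates $f$, so no entropy conditional on all the features has to be estimated.

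## 5. Application to multi-label learning

### 5.1. Learning a decomposition

Given $m$ independent samples, let $\hat\ell_a$ be the empirical mean of $-\ln\hat p_a$, rounded to the nearest multiple of $1/m$.

**Theorem 4.** *Let $p$ be any distribution. Let $\mathcal A$ be independent of the $m$ samples, and suppose every factor gives probability at least $e^{-\gamma}$ to each of its label combinations. Then the output $\hat{\mathcal D}$ of IPR satisfies*
$$\mathbb E\,\mathrm{Risk}(\hat{\mathcal D})\le1500\,L\Big(\min_{\mathcal D}\mathrm{Risk}(\mathcal D)+\frac{n\,(1+(\gamma+2)\ln|\mathcal A|)}{m}\Big).$$

The mode of the learned model is found block by block. Its subset 0/1 loss exceeds the Bayes loss by at most the mean $\ell_1$ error of the model. By Pinsker's inequality, this is at most $\sqrt{2\,\mathrm{Risk}(\hat{\mathcal D})}$.

### 5.2. Feature selection

Let $\mathbf X\in\{0,1\}^d$ and define
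$$\mathrm{OPT}_{k,s}=\min\sum_jH(\mathbf Y_{B_j}\mid\mathbf X_{M_j})-H(\mathbf Y\mid\mathbf X).$$
The minimum is over partitions $(B_j)$ of $V$ with $|B_j|\le k$ and feature sets with $|M_j|\le s$. It is zero when the minimal label powersets have at most $k$ labels and Markov blankets of at most $s$ features.

**Corollary 5.** *For any distribution, from $2m$ samples and in expected time polynomial in $(n+1)^k(d+1)^s$ and $m$, one can learn a decomposition with at most $k$ labels and $s$ features per factor whose expected risk is at most*
$$1500\,L\cdot\mathrm{OPT}_{k,s}+O\!\Big(\frac{Ln}{m}\Big[2^{k+s}+\big(k\ln(n+1)+s\ln(d+1)\big)\ln(m+2^k)\Big]\Big).$$

### 5.3. Optimality

**Theorem 6.** *There is an absolute $c>0$ such that the following holds for every sufficiently large fixed $k$. Suppose a learner, given $\varepsilon>0$ and samples from any distribution on $\{0,1\}^n$, runs in time polynomial in $n$ and $1/\varepsilon$. Suppose it returns a product of factors of at most $k$ labels with expected risk at most $c\ln k\cdot\mathrm{OPT}_{k,0}+\varepsilon$. Then $\mathrm{NP}=\mathrm{RP}$.*

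In the proof, the labels are lines in a finite affine space. Lines through a common point have small joint entropy, so a good decomposition amounts to a small set of points meeting most lines. A transference argument plants a hard covering problem among these points.

## 6. Discussion & practical applications

The library formulation suits hybrid learning. A constraint-based phase can propose candidates, for instance the connected label sets of a sparse skeleton. Any base learner can fit them, and IPR then replaces the greedy score-based search. Theorem 4 holds whether or not the skeleton is correct, since it compares the output with the best decomposition among the candidates. For a library of polynomial size, the running time remains polynomial up to $k=O(\log n)$.

The results also apply outside learning. Let $f$ be a nonnegative, integer-valued submodular function. Theorems 2 and 3 give an $O(\log k)$-approximation for minimizing $\sum_Bf(B)$ over partitions into parts of size at most $k$. Lemma 16 shows that this order is optimal unless $\mathrm{NP}=\mathrm{RP}$, already for coverage functions.

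There are limits. The constants are large, and step 1 uses the ellipsoid method. We report no experiments. The guarantee concerns predictive risk, and does not assert that the exact minimal powersets are recovered.

## 7. Conclusion & avenues for future research

Unless $\mathrm{NP}=\mathrm{RP}$, the best polynomial-time approximation factor for learning decompositions into blocks of at most $k$ labels, in KL divergence, is $\Theta(\log k)$. Selecting features as well does not change this order. Three questions remain: the leading constant, a combinatorial algorithm with the same guarantee, and an analogue in total variation distance.

## Appendix

### A. The relaxation

**Lemma 7.** *Let $x$ be consistent and let $W$ be a window.*

*(a) The random cut separates $i,j\in W$ with probability $\delta(i,j)/2$.*

*(b) If $c\in W$ and $\psi$ is symmetric submodular on $W$, then $\sum_{B\ni c}x_W(B)\psi(B)\le2\,\mathbb E\psi(R)$.*

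*(c) If $h$ is submodular on $W$, then $\sum_Bx_W(B)h(B)\ge2\,\mathbb Eh(R)$.*

*Proof.* Write $R'=B\cup(W\setminus R)$. For fixed $B$, the map $R\mapsto R'$ is an involution that preserves $\nu_W(\cdot,B)$.

(a) If $j\notin B$, the involution exchanges the cases $j\in R$ and $j\notin R$. By (C2) and (C4), $\Pr[i\in R,\,j\notin R]=\sum_{B\ni i,\,B\not\ni j}x_W(B)/4=\delta(i,j)/4$.

(b) Since $B=R\cap R'$, we have $\psi(B)\le\psi(R)+\psi(R')$. By (C4), (C3) and (C2), the sum is at most $4\sum_{R\ni c}\nu_W(R)\psi(R)$. This equals $2\,\mathbb E\psi(R)$ by (C1).

(c) By (C2) and Theorem 1, $\sum_B\nu_W(R,B)h(B)\ge\nu_W(R)h(R)$. Sum over $R$ and use (C4). ∎

**Lemma 8.** *The time $\sigma(i)$ is almost surely finite, and $y$ is a well-defined fractional partition of $V$.*

*Proof.* Each round separates a pair at distance more than $1/4$ with probability at least $1/16$. Once all such pairs in $\mathrm{Ball}(i,1/2)$ are separated, $i$ lies in an island.

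If $\delta(i,j)\le1/4$, then $\mathrm{Ball}(j,1/2)\subseteq\mathrm{Ball}(i,3/4)$. The processes of $i$ and $j$ can therefore be run in one window, and the definitions give:

$(\star)$ If $\delta(i,j)\le1/4$ and $j\in F_t(i)$, then for all $t'\le t$ we have $F_{t'}(i)=F_{t'}(j)$, and an island of this set contains $i$ if and only if it contains $j$.

So for $i,j\in T$, the events $T(i)=T$ and $T(j)=T$ coincide. Their probabilities do not depend on the window, by (C5). ∎

**Proof of Theorem 2.** We round or cut, as in Carr et al. (2000). For a given $x$, conditions (C1)–(C5) form a linear system in $\nu$ of size $2^{O(k)}|\mathcal A|^2$, with $x$ only on the right-hand side. If it is feasible, accept $x$.

Otherwise, keep the windows fixed. Farkas' lemma gives a linear inequality violated by $x$ and satisfied by every true decomposition. A basic certificate has polynomial bit length, independently of $x$.

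Fix an integer threshold. Consider the polytope of fractional decompositions that have score at most the threshold and satisfy all such inequalities. Run the ellipsoid method on it (Grötschel et al., 1988), stopping at the first accepted point. If the threshold is at least the best integral score, the polytope is nonempty, so some point is accepted. Binary search on the threshold completes step 1.

The values $y(T)$ are absorption probabilities of Markov chains on the subsets of a ball, which have $2^{O(k)}$ states. Phase I is a weighted random ordering of the sets $T$. Phase II needs $O(n\log(n+1))$ arrivals in expectation. ∎

### B. The rounding

By Theorem 1, subtracting an additive function from $f$ leaves a submodular $g\ge0$ with $g(V)=0$. We must show that
$$\mathbb E\sum_{B\in\mathcal P}g(B)\le750L\Delta,\qquad\text{where }\Delta=\sum_ax_ag(S_a).$$
For each factor $a$, define
$$\phi_a(A)=g(A)+g(S_a\setminus A)-g(S_a)\quad(A\subseteq S_a),\qquad D_a=\mathbb E\phi_a(R\cap S_a).$$
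The function $\phi_a$ is symmetric and submodular on $S_a$.

**Lemma 9.** $\sum_ax_aD_a\le2\Delta$.

*Proof.* Let the sets $S_a$ arrive at rates $x_a$. Put $\beta=1-e^{-t}$ and $e_a(t)=\mathbb Eg(S_a\cap C_t)-\beta g(S_a)$. By (1) and submodularity,
$$\frac d{dt}\mathbb Eg(C_t)\le\sum_ax_a\big[g(S_a)-\mathbb Eg(S_a\cap C_t)\big]=e^{-t}\Delta-\sum_ax_ae_a(t).$$
The left side integrates to $g(V)=0$. Hence $\sum_ax_a\int_0^\infty e_a\le\Delta$.

Fix $S=S_a$, write $C'_t=S\cap C_t$, and restrict an independent random cut $R$ to $S$. By Theorem 1, $\mathbb E[g(R\cup C'_t)\mid R]\ge\beta g(S)+(1-\beta)g(R)$. By (C1), $2\,\mathbb Eg(R)=g(S)+D_a$. Lemma 7(c) then gives
$$\frac d{dt}\mathbb Eg(C'_t)\ge2\,\mathbb Eg(R\mid C'_t)\ge e^{-t}(g(S)+D_a)-2e_a(t).$$
The left side integrates to $g(S)$. Thus $D_a\le2\int_0^\infty e_a$. ∎

In Lemmas 10–13 we fix $a$ and write $S,\phi,D$ for $S_a,\phi_a,D_a$. Arguments of $\phi$ are intersected with $S$. For $A,T,C\subseteq S$, put
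$$I_A(T\mid C)=\phi(T\cap A\mid C)+\phi(T\setminus A\mid C)-\phi(T\mid C)\ge0,$$
$$M_A(C)=\phi(C\cap A)+\phi(S\setminus A)-\phi\big((C\cap A)\cup(S\setminus A)\big).$$

**Lemma 10.** *$M_A$ is nondecreasing from $0$ to $2\phi(A)$, and $I_A(T\mid C)\le M_A(T\mid C)$.*

*Proof.* Let $E=(T\cap A)\setminus C$. By submodularity,
$$I_A(T\mid C)=\phi(E\mid C)-\phi(E\mid C\cup(T\setminus A))\le\phi(E\mid C\cap A)-\phi(E\mid(C\cap A)\cup(S\setminus A)).$$
The right side is $M_A(T\mid C)$, which is therefore nonnegative. Finally, $M_A(S)=2\phi(A)$. ∎

For a fractional partition $z$ of $S$, used as arrival rates, define
$$\Gamma(z)=\int_0^\infty\mathbb E\phi(C_t)\,\frac{dt}t .$$
We have $\mathbb E\phi(C_t)\le\|\phi\|_\infty\,k\min(t,e^{-t})$, so $\Gamma$ is finite and continuous. By (1), its derivative along a segment of fractional partitions is computed from the coefficients $\int_0^\infty\mathbb E\phi(T\mid C_t)\,dt$. The exponential tail of the cover time justifies differentiating under the integral.

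**Lemma 11.** $\Gamma(y_S)\le128LD$.

*Proof.* *One split.* Moving weight from $T$ to both $T\cap A$ and $T\setminus A$ changes $\Gamma$ at the rate $J_z(T,A)=\int_0^\infty\mathbb EI_A(T\mid C_t)\,dt\ge0$. By Lemma 10 and (1),
$$\sum_Tz(T)J_z(T,A)\le\int_0^\infty\frac d{dt}\mathbb EM_A(C_t)\,dt=2\phi(A),\qquad J_z(T,A)\le2L\phi(A).\tag{2}$$
The second bound uses that the integrand vanishes once $S$ is covered.

*A sequence of splits.* For $i\in S$, run the process of Section 3.2 in the window $S\cup\mathrm{Ball}(i,3/4)$. Let $\rho(i)$ be the first time $t\ge\sigma(i)$ at which $F_t(i)\cap S$ has diameter at most $1/4$. For $i\in T\subseteq S$, put
$$z^t(T)=\Pr[F_{\min(t,\rho(i))}(i)\cap S=T],\qquad\alpha^t(T)=\Pr[\rho(i)>t,\ F_t(i)\cap S=T].$$
Neither quantity depends on $i\in T$. If $T$ has diameter at most $1/4$, this follows from $(\star)$. Otherwise, both events are simply $F_t(i)\cap S=T$.

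Thus $z^t$ is a fractional partition of $S$, and $\alpha^t\le z^t$. We have $\rho(i)\le t$ once all pairs at distance more than $1/4$ in $S\cup\mathrm{Ball}(i,1/2)$ are separated. This set has at most $3k$ labels, so $\sum_T\alpha^t(T)\le5k^3e^{-t/16}$.

Let $[T]$ denote unit weight on $T$, with $[\emptyset]=0$. Then $z^{t+1}$ is the value at $\lambda=1/2$ of
$$z^t+\lambda\sum_T\alpha^t(T)\,\mathbb E\big([T\cap R]+[T\setminus R]-[T]\big).$$
For $0\le\lambda\le1/2$, this fractional partition is at least $\alpha^t/2$. The two bounds in (2), with $L\le k$, give
$$\Gamma(z^{t+1})-\Gamma(z^t)\le D\min(2,\ 5k^4e^{-t/16}).$$
Since $z^0=[S]$, we have $\Gamma(z^0)=0$. Summing over $t$ shows that the limit satisfies $\Gamma(z^\infty)\le(128\ln k+71)D$.

*Comparison with $y_S$.* Let $y_S(T)>0$ and $i\in T$, and condition on $T(i)\cap S=T$. By $(\star)$, the sets $F_{\rho(j)}(j)\cap S$ with $j\in T$ form a partition of $T$. Let $w_T(B)$ be the conditional probability that $B$ is one of its parts. Then $w_T$ is a fractional partition of $T$, and $z^\infty=\sum_Ty_S(T)w_T$.

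By Theorem 1, $\sum_Bw_T(B)\phi(B\mid C)\ge\phi(T\mid C)$ for every $C$. So $\Gamma$ is nondecreasing along the segment from $y_S$ to $z^\infty$. ∎

Given $Q$, let $Q_\beta$ be the union of a random family of cells, each kept independently with probability $\beta$. Define
$$\Lambda(Q)=\int_0^1\mathbb E\phi(Q_\beta)\,\frac{d\beta}{\beta(1-\beta)}.$$

**Lemma 12.** $\mathbb E\Lambda(Q)\le256LD$.

*Proof.* On $S$, Phase I is the arrival process with rates $y_S$. Let $\tau,\tau'$ be independent copies of its vector of first covering times. Keep each arrival with probability $\beta$. The kept and the discarded arrivals have independent covering times, distributed as $\tau/\beta$ and $\tau'/(1-\beta)$. So $Q_\beta\cap S$ has the law of
$$\{i:\ \ln\tau'_i-\ln\tau_i>\ln((1-\beta)/\beta)\}.$$
A change of variable gives $\mathbb E\Lambda(Q)=\mathbb E\hat\phi(\ln\tau'-\ln\tau)$. The function $\hat\phi$ is subadditive and even, so this is at most $2\,\mathbb E\hat\phi(\ln\tau)=2\Gamma(y_S)$. Apply Lemma 11. ∎

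**Lemma 13.** *Fix $Q$. Let $U_t$ be the set of labels still uncovered at time $t$ in Phase II. Let $G_t=Z(a,\theta)\cap U_t$, with $\theta$ uniform and independent of Phase II. Then*
$$\int_0^\infty\mathbb E\phi(G_t)\,dt\le\tfrac43\Lambda(Q)+24LD.$$

*Proof.* We use the potential of Hart and Mas-Colell (1989),
$$\Phi(G)=\int_0^1\mathbb E\phi(G\cap Q_\beta)\,\frac{d\beta}\beta\qquad(G\subseteq S).$$
It is submodular in $G$. For fixed $G$ and a cell $K$, write $G_K=G\cap K$ and define
$$h_K(A)=\int_0^1\mathbb E\phi\big(A\mid(G\cap Q_\beta)\setminus K\big)\,d\beta\quad(A\subseteq G_K),$$
$$\psi_K(A)=h_K(G_K\cap A)+h_K(G_K\setminus A)-h_K(G_K)\quad(A\subseteq V).$$
Then $h_K$ is submodular and $\psi_K$ is symmetric submodular. Three facts hold:

1. $\sum_Kh_K(G_K)=\phi(G)$, because the summed integrands equal $\frac d{d\beta}\mathbb E\phi(G\cap Q_\beta)$.
2. $\sum_K\psi_K(A)\le2\phi(A)$. By Lemma 10, the summed integrands are at most $\frac d{d\beta}\mathbb EM_{A\cap S}(G\cap Q_\beta)$.
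3. $\Phi(G\setminus Z)-\Phi(G)\le\sum_K[\psi_K(Z)-h_K(G_K\cap Z)]$ for every $Z$. Removing $Z\cap K$ alone changes $\Phi$ by $h_K(G_K\setminus Z)-h_K(G_K)$, which is the $K$-th term. By submodularity, removing all these disjoint sets changes $\Phi$ by at most the sum.

*Drift.* Fix a cell $K$ that meets $G$. Only arrivals $(a',\theta')$ with $c_K\in S_{a'}$ affect it, and their total rate is 1. Let $Z$ be the set covered by a random such arrival. Each label of $K$ lies in $Z$ with probability $3/4$. By Theorem 1, $\mathbb Eh_K(G_K\cap Z)\ge\frac34h_K(G_K)$.

We have $Z\cap K=S_{a'}\cap\Theta_K$, where $\Theta_K=\{i\in K:\theta'u(i)\le3/4\}$. Some window contains both $S$ and $c_K$, so Lemma 7(b) gives $\mathbb E\psi_K(S_{a'})\le2\,\mathbb E\psi_K(R)$.

On $K$ we have $u=\mathbb E\mathbf 1_{S_{a'}}$. For $\theta'\le3/4$ we have $\Theta_K=K$. For $\theta'>3/4$, the threshold $3/(4\theta')$ has density at most $4/3$. By Theorem 1,
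$$\mathbb E\psi_K(\Theta_K)\le\tfrac43\hat\psi_K(u)\le\tfrac43\mathbb E\psi_K(S_{a'})\le\tfrac83\mathbb E\psi_K(R).\tag{3}$$
Hence $\mathbb E\psi_K(Z)\le\frac{14}3\mathbb E\psi_K(R)$. By facts 1–3, the drift of $\Phi(G_t)$ in a nonempty state $G$ is at most $-\frac34\phi(G)+\frac{28}3D$.

The chain $G_t$ reaches $\emptyset$ in expected time at most $4L/3$. Dynkin's formula gives
$$\tfrac34\int_0^\infty\mathbb E\phi(G_t)\,dt\le\mathbb E\Phi(G_0)+\tfrac{112}9LD.\tag{4}$$

*Initial value.* Apply fact 3 with $G=S$ and $Z=S\setminus G_0$. For each $\beta$,
$$(1-\beta)\sum_K\mathbb E\phi(K\cap Z\mid Q_\beta\setminus K)=\mathbb E\sum_{K\text{ not kept}}\phi(K\cap Z\mid Q_\beta)\ge\mathbb E\phi(Z\mid Q_\beta)\ge-\mathbb E\phi(Q_\beta).$$
Since $\frac1\beta+\frac1{1-\beta}=\frac1{\beta(1-\beta)}$, we obtain $\Phi(G_0)\le\Lambda(Q)+\sum_K\psi_K(G_0)$.

The set $G_0\cap K$ is either empty or equal to $\Theta_K\cap S$, with mark $\theta$. By (3) and fact 2, $\mathbb E\Phi(G_0)\le\Lambda(Q)+\frac{16}3D$. Substitute this in (4). ∎

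**Proof of Theorem 3.** An arrival $(a,\theta)$ at time $t$ receives the set $G_t$ of Lemma 13. It is independent of the earlier arrivals. The expected number of blocks created by $a$ is therefore $x_a\int_0^\infty\Pr[G_t\ne\emptyset]\,dt\le\frac43Lx_a$.

For $B\subseteq S_a$, nonnegativity of $g$ gives $g(B)\le g(S_a)+\phi_a(B)$. By Lemmas 12, 13 and 9,
$$\mathbb E\sum_{B\in\mathcal P}g(B)\le\sum_ax_a\big(\tfrac43Lg(S_a)+366LD_a\big)\le750L\Delta.\qquad∎$$

### C. Learning

**Proof of Theorem 4.** Let $f(A)=H(\mathbf Y_A\mid\mathbf X)$ and $\mathrm{Risk}(x)=\sum_ax_a\ell_a-f(V)$. The quantity $\ell_a-f(S_a)$ is an expected KL divergence. It is nonnegative and does not increase when $a$ is replaced by a marginal. Also $\sum_ax_af(S_a)\ge f(V)$, by Theorem 1. The two parts of Theorem 3 therefore give
$$\mathbb E[\mathrm{Risk}(\hat{\mathcal D})\mid x]\le750L\,\mathrm{Risk}(x).\tag{5}$$

For $i\in S_a$, put
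$$\xi_{a,i}=\ln\frac{p(Y_i\mid\mathbf Y_{<i},\mathbf X)}{\hat p_a(Y_i\mid\mathbf Y_{S_a\cap[1,i)},\mathbf X)},$$
with mean $\mu_{a,i}$ and empirical mean $\bar\xi_{a,i}$. By the chain rule, $\mathrm{Risk}(x)=\sum_i\sum_{a:\,i\in S_a}x_a\mu_{a,i}$. Define $\widehat{\mathrm{Risk}}(x)$ likewise from the $\bar\xi_{a,i}$. It differs from the unrounded empirical score by a term independent of $x$.

Each $\xi=\xi_{a,i}$ satisfies $\xi\le\gamma$ and $\mathbb Ee^{-\xi}\le1$. We use a standard moment bound. Let $\chi(z)=e^{-z}-1+z$ and $\lambda=1/(\gamma+2)$. For $z\le0$ we have $\chi(\lambda z)\le\lambda^2\chi(z)$. For $z\ge0$ we have $z^2/(z+2)\le\chi(z)\le z^2/2$. Hence $\chi(\lambda z)\le\lambda\chi(z)/2$ for all $z\le\gamma$.

Since $\mathbb E\chi(\xi)\le\mu$, it follows that $\mathbb Ee^{-\lambda\xi}\le1-\lambda\mu/2\le e^{-\lambda\mu/2}$. By Jensen's inequality,
$$\mathbb E\max_a(\mu_{a,i}-2\bar\xi_{a,i})\le2(\gamma+2)\ln|\mathcal A|/m.$$
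Summing over $i$ bounds $\mathbb E\sup_x[\mathrm{Risk}(x)-2\widehat{\mathrm{Risk}}(x)]$ by $n$ times this quantity.

Let $\mathcal D^*$ be a best decomposition. Since $\sum_ax_a\le n$, step 1 gives $\widehat{\mathrm{Risk}}(x)\le\widehat{\mathrm{Risk}}(\mathcal D^*)+n/m$. Take expectations and use (5). ∎

**Proof of Corollary 5.** For all $|S|\le k$ and $|M|\le s$, fit add-one estimates of $p(\mathbf y_S\mid\mathbf x_M)$ on the first $m$ samples. Add their marginals. Then $|\mathcal A|\le2^k(n+1)^k(d+1)^s$, and we may take $\gamma=\ln(m+2^k)$.

On $N$ samples and at most $2^k$ outcomes, the add-one estimate has expected KL error at most $2^k/(N+1)$. A value $\mathbf x_M$ is seen $N$ times, where $\mathbb E[1/(N+1)]\le1/((m+1)p(\mathbf x_M))$. So each table has expected error at most $2^{k+s}/m$. The best decomposition in the library thus has expected risk at most $\mathrm{OPT}_{k,s}+n2^{k+s}/m$. Apply Theorem 4 to the other $m$ samples. ∎

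### D. The lower bound

Notation in this part is independent of Parts A–C. Fix a large $k$, put $t=\lfloor(\log_2k)/8\rfloor$, and choose a prime $q\in[\sqrt k,2\sqrt k]$.

We start from Label Cover. An instance is a biregular bipartite graph with a map $\pi_{uu'}:\Sigma\to\Sigma$ on each edge. An assignment $A$ satisfies an edge if $\pi_{uu'}(A(u))=A(u')$. For every $\epsilon<1/2$, it is NP-hard to distinguish satisfiable instances (the *yes-case*) from those in which at most a fraction $\epsilon$ of the edges can be satisfied (the *no-case*), with $|\Sigma|\le\epsilon^{-O(1)}$ (Arora et al., 1998; Raz, 1998).

Take $\epsilon=1/(4t^2)$ and put $r=2|\Sigma|=t^{O(1)}$. By copying vertices, we may assume that each side has $\kappa_0/2$ vertices. Asymptotic notation refers to $\kappa_0\to\infty$ with $k$ fixed.

Following Lund and Yannakakis (1994), let $V_0$ be the set of pairs (vertex, symbol). Draw a random edge $uu'$ and a uniform map $\chi:\Sigma\to\{0,1\}$, and form the hyperedge
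$$e=\{(u,\sigma):\chi(\pi_{uu'}(\sigma))=0\}\cup\{(u',\sigma):\chi(\sigma)=1\}.$$
It is nonempty and has at most $r$ elements.

**Lemma 14.** *In the yes-case, some $\kappa_0$ elements of $V_0$ meet every hyperedge. In the no-case, any set of at most $t\kappa_0/8$ elements misses $e$ with probability at least $2^{-t-1}$.*

*Proof.* In the yes-case, take a satisfying assignment.

In the no-case, read the set as a list of symbols for each vertex. On at least $3/4$ of the edges, the two lists have total length at most $t$. Choosing symbols at random from the lists shows that at most a fraction $t^2\epsilon=1/4$ of all edges have such short lists and a satisfying pair. On the remaining edges with short lists, missing the set prescribes at most $t$ values of $\chi$, without conflict. ∎

Put $\eta=\kappa_0^{-2}$. Let $\Omega$ be a vector space over $\mathbb F_q$ of size $N\in[\kappa_0^C,q\kappa_0^C]$, where $C$ is a large constant depending on $k$. For each $v\in V_0$, draw a *cloud* $A_v\subseteq\Omega$ that contains each point independently with probability $\eta$. Put $w_v=\mathbf 1_{A_v}/\eta$.

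A *candidate* is a tuple $(e,z,z',\lambda)$ with $z,z'\in\Omega$ and $\lambda:e\to\mathbb F_q$ injective. It describes the line $z+\mathbb F_qz'$, and it *designates* the pairs $(v,z+\lambda_vz')$ for $v\in e$. A random candidate has $e$ as above and the rest uniform.

For functions $g_v:\Omega\to\mathbb R_+$ and caps $c_v:\Omega\to\mathbb R_+$, define
$$\mathcal T(g)=\mathbb E\prod_{v\in e}g_v(z+\lambda_vz'),\qquad\Psi(c)=\min_{0\le g\le c}\Big[\sum_v\mathbb E_z(c_v-g_v)+\vartheta\,\mathcal T(g)\Big],$$
where $\vartheta=t2^t\kappa_0$.

**Lemma 15.** *In the no-case, $\Psi(w)\ge t\kappa_0/9$ with probability $1-o(1)$.*

*Proof.* *Constant caps.* Let $0\le g\le1$. The points of a random line are pairwise independent, so the average of $g_v$ on it has variance at most $1/(4q)$. Making the $\lambda_v$ independent changes $\mathcal T$ by at most $r^2/(2q)$. Hence, for large $k$,
$$\mathcal T(g)\ge\mathbb E_e\prod_{v\in e}\mathbb E_zg_v-r/\sqrt q .$$
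The resulting lower bound on the objective is multilinear in the means $\mathbb E_zg_v$. Its minimum is attained at means in $\{0,1\}$. Lemma 14 gives $\Psi(1)\ge t\kappa_0/8-\vartheta r/\sqrt q$, which is at least $t\kappa_0/8.5$ for large $k$.

*Random caps.* We transfer this bound to the clouds, in the spirit of Green and Tao (2008) and Conlon and Gowers (2016). Replace the caps $1$ by $w_v$ one at a time.

For fixed $(g_u)_{u\ne v}$, the part of $\vartheta\mathcal T(g)$ that involves $g_v$ is $\mathbb E_z[g_vD]$, for some function $D\ge0$. Minimizing over $g_v$ yields $\mathbb E_z[c_v\min(1,D)]$. One replacement therefore changes $\Psi$ by at most
$$\sup_D\big|\mathbb E_z[(w_v-1)\min(1,D)]\big| .$$
The possible functions $D$ do not depend on $A_v$. Let $\varsigma(z)$ be independent random signs. By symmetrization and the contraction principle (Ledoux and Talagrand, 1991), the expectation of this supremum is at most $4\,\mathbb E\sup_D|\mathbb E_z[\varsigma w_vD]|$.

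We now use the generalized von Neumann inequality (Tao and Vu, 2006, Lemma 11.4). For at most $r$ functions $|h_j|\le1$ and distinct $\lambda_j\in\mathbb F_q$, it states that
$$\Big|\mathbb E_{z,z'}\prod_jh_j(z+\lambda_jz')\Big|\le\min_j\|h_j\|_{U^r},$$
where $\|\cdot\|_{U^r}$ is the Gowers norm. It gives $|\mathbb E_z[\varsigma w_vD]|\le\vartheta\eta^{-r}\|\varsigma\mathbf 1_{A_v}\|_{U^r}$.

Only cubes with a repeated vertex contribute to $\mathbb E\|\varsigma\mathbf 1_{A_v}\|_{U^r}^{2^r}$, so this expectation is at most $4^r/N$. Altogether,
$$\mathbb E|\Psi(w)-\Psi(1)|\le8|V_0|\vartheta\eta^{-r}N^{-2^{-r}}=o(1)$$
when $C$ is large enough. ∎

Put $\kappa=\kappa_0\eta N$ and $M=k\kappa$, so that $M=o(N)$. Call a candidate *valid* if each designated point lies in its cloud. Keep each valid candidate independently, with probability $M\eta^{-|e|}$ times its probability as a random candidate. This is at most $1$ for large $C$. The expected number kept is $M$.

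Next delete the following kept candidates:

- (i) those with $z'=0$;
- (ii) any two that are parallel or identical as lines, or that share a point which they do not both designate with the same $v$;
- (iii) those on a cycle of $j$ lines with distinct meeting points, where $3\le j\le k$.

The expected number of type (i) is $M/N$. For (ii), pairs with no common designated pair are valid independently, and contribute $O(M^2q^2/N)$. The other pairs in (ii) lie on the same line, and contribute $O(M^2\eta^{-r}q^2/N^2)$. For (iii), $j$ independent random lines form a cycle with probability at most $(q^2/N)^j$. So the expected number of $j$-cycles is at most $(q^2\eta^{-r})^k$. With probability $1-o(1)$, only $o(M)$ candidates are deleted.

The remaining lines are the *labels*. Let $\omega:\Omega\to\mathbb F_q$ be a uniformly random affine function. For a set $B$ of labels and a partition $\mathcal P$, define
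$$P(B)=\Pr[\omega\text{ vanishes on some line of }B],\qquad F(\mathcal P)=q\sum_{B\in\mathcal P}P(B).$$
The function $P$ is a coverage function. The construction and the evaluation of $F$ take polynomial time.

**Lemma 16.** *Let $F^*$ be the minimum of $F$ over partitions into blocks of at most $k$ labels. In the yes-case, $\mathbb EF^*\le2\kappa$. In the no-case, $F^*\ge t\kappa/72$ with probability $1-o(1)$.*

*Proof.* *Yes-case.* The clouds of the $\kappa_0$ elements of Lemma 14 contain $\kappa$ points in expectation, counted with multiplicity. Every label passes through one of these points. Group the labels by such a point, and cut each group into blocks of size at most $k$. This gives at most $\kappa+M/k=2\kappa$ blocks in expectation. Each block has a common point, so $P(B)\le1/q$.

*No-case.* Let $U$ be a set of pairs $(v,z)$ with $z\in A_v$, and suppose $|U|\le t\kappa/18$. Let $g_v$ be $w_v$ set to zero on the points of $U$ in that cloud. Lemma 15 gives $\mathcal T(g)\ge2^{-t}/18$.

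Given the clouds, the number of kept candidates that designate no pair of $U$ is a sum of independent indicators with mean $M\mathcal T(g)$. By Chernoff's bound, it is at least $M2^{-t}/36$ except with probability $\exp(-k\kappa2^{-t}/144)$. With probability $1-o(1)$ there are at most $2^{r\kappa}$ sets $U$. For large $k$, a union bound shows that with probability $1-o(1)$:

$(\ast)$ every such $U$ is missed by at least $M2^{-t}/40$ labels.

Now take a block $B$. Let $B'\subseteq B$ be maximal subject to having at most $q$ lines through each point. Let $\deg(z)$ count the lines of $B'$ through $z$. By (ii) and (iii), the incidence graph of $B'$ is a forest, so $\sum_z(\deg(z)-1)_+\le|B'|$. Hence at most $q|B'|$ ordered pairs of distinct lines in $B'$ meet.

The function $\omega$ vanishes on one line with probability $q^{-2}$, on two meeting lines with probability $q^{-3}$, and on two skew lines with probability $q^{-4}$. Since $|B'|\le q^2$, the second moment inequality gives
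$$P(B)\ge\frac{|B'|^2q^{-4}}{|B'|q^{-2}+q|B'|q^{-3}+|B'|^2q^{-4}}\ge\frac{|B'|}{3q^2}.$$

At most $|B'|/(q-1)\le4qP(B)$ points have degree $q$. By maximality, every line of $B\setminus B'$ passes through one of them. By (ii), all labels through such a point designate it with the same $v$.

Collect these designated pairs over all blocks of a partition $\mathcal P$. We obtain a set $U$ with $|U|\le4F(\mathcal P)$ that is missed by at most $\sum_B|B'|\le3qF(\mathcal P)$ labels. If $F(\mathcal P)<t\kappa/72$, then $(\ast)$ gives $k2^{-t}/40<qt/24$. This is false for large $k$, because $2^t\le k^{1/8}$ and $q\le2\sqrt k$. ∎

**Proof of Theorem 6.** Define a distribution on the labels as follows. With probability $1-1/N$, set $\mathbf Y=0$. Otherwise draw $\omega$, and set a label to $1$ if and only if $\omega$ vanishes on its line. This can be sampled in polynomial time.

Let $\zeta=(\ln N)/N$. For a nonempty block $B$ of at most $k$ labels, $\Pr[\mathbf Y_B\ne0]=P(B)/N$ and $P(B)\ge q^{-2}$. Therefore, uniformly in $B$,
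$$H(\mathbf Y_B)=(1+o(1))\,\zeta P(B).$$
There are $qN$ affine functions, so $H(\mathbf Y)=O(\zeta)$. It follows that $\mathrm{OPT}_{k,0}\le(1+o(1))\zeta F^*/q$. Likewise, any product model on a partition $\mathcal P$ has risk at least $(1-o(1))\zeta F(\mathcal P)/q-O(\zeta)$.

Suppose a learner achieves the factor $t/700$. Run it with $\varepsilon=1/N$, and accept if its partition has $F(\mathcal P)<t\kappa/72$. In the yes-case, $\mathbb EF(\mathcal P)\le3t\kappa/700$ for large $\kappa_0$. By Markov's inequality, we accept with probability at least $2/3$. In the no-case, Lemma 16 shows that we accept with probability $o(1)$.

Thus $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$. Finally, $t/700\ge c\ln k$ for an absolute $c>0$ and all large $k$. ∎
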